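# A Short Proof of the Miscoverage Bound for Online Conformal Prediction with Corrupted Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal prediction (OCP) calibrates prediction sets by adjusting a threshold in response to coverage feedback. When this feedback can be flipped arbitrarily, Wang, Zecchin, and Simeone showed that filtering and active compensation yield a deterministic miscoverage bound. Their proof follows the standard route of first confining the whole threshold trajectory to an interval. In this paper, we remove that step. After the last round with a nonnegative threshold, every label is missed, so those rounds can be discarded when bounding over-coverage. The remaining sum telescopes, and its endpoint has the required sign by construction. Applied once in each direction, this gives the theorem with its original constants, with no auxiliary lemma, induction, or invariant interval. The argument also recovers the two other theorems of that work, removes the boundedness assumption from the absolute-error form of the main bound, and halves the corruption term for standard OCP under independent flips.

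## I. Introduction

### A. Context and Motivation

*Online conformal prediction* (OCP) [2] controls the fraction of missed labels on an arbitrary data sequence. It enlarges the prediction set after a miss and shrinks it after a success. The learner must therefore know which of the two occurred, and a noisy link or an adversary may falsify this information.

Wang, Zecchin, and Simeone [1] studied OCP when any feedback bit may be flipped. Their main result, [1, Theorem 3], concerns *robust OCP via active compensation* (AC-ROCP). It bounds the miscoverage error by a term of order $1/T$ plus the average error made in predicting the flips. They give related bounds for standard OCP and for *robust OCP via filtering* (F-ROCP).

The proofs in [1] start from a stability analysis of the threshold, which has to be redone for each update rule. Our aim is to prove the main result without this analysis.

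### B. Related Work

*1) Coverage via Bounded Iterates:* Gibbs and Candès show by contradiction that the OCP iterates remain in a fixed interval, and then telescope the update over the full horizon [2, Lemma 4.1 and Proposition 4.1]. Their approach was extended to bounded losses in [3] and to restorative gradient fields in [4]. Reference [5, Proposition 2] instead uses induction on the cumulative coverage error, for thresholds that are functions of that error. We take from [2] both telescoping and the observation that an extreme threshold determines the coverage outcome.

*2) OCP with Imperfect Feedback:* The closest work is [1, Appendix B], which contains the only earlier proof of the main result that we know of. It establishes an invariant interval by an induction with four cases [1, Lemma 3], and follows this with a four-step calculation. Later work on delayed feedback also proceeds by bounding the range of the iterates [6, Lemma B-1]. We retain from [1] the count of the training rounds and the expression for the compensation error, and we rederive both.

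*3) Last-Passage Arguments:* Cutting a trajectory at its last visit to a set is a classical device, familiar from the theory of queues [7]. It also appears in [1, Lemma 2], where it serves to bound the threshold of standard OCP. The device is thus not new. Here we apply it directly to the sum of the true coverage errors, which makes a preliminary bound on the threshold unnecessary.

### C. Contributions

This paper contributes the following.

- We prove [1, Theorem 3], in both its signed and absolute-error forms and with the same constants, by using one chain of inequalities twice. The proof invokes no earlier result.
- We show that the absolute-error form holds, with a smaller constant, even if the compensation is unbounded.
- We obtain [1, Theorems 1 and 2] from the same argument, together with an additional bound for standard OCP.

Sec. II fixes the setting, Sec. III treats AC-ROCP, Sec. IV treats F-ROCP and standard OCP, and Sec. V concludes. The complete proof of the main result is Appendix A.

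## II. Problem Definition

This section recalls the model of [1].

### A. Online Conformal Prediction

Fix a horizon $T$, a target level $\alpha\in[0,1]$, and a learning rate $\eta>0$. At round $t$, the learner sees an input $X_t$, selects a threshold $r_t$, and outputs the set $\{y:S(X_t,y)\le r_t\}$, where $S$ is a score function. The true label $Y_t$ has score $s_t=S(X_t,Y_t)$. The *miscoverage indicator* is $e_t=\mathbb 1\{r_t<s_t\}$, and the *true gradient* is $g_t=\alpha-e_t$. Performance is measured by

$$
\mathrm{MisCov}(T)=\left|\alpha-\frac1T\sum_{t=1}^Te_t\right|=\frac1T\left|\sum_{t=1}^Tg_t\right|. \tag{1}
$$

**Assumption 1.** *For some $0<B<\infty$, all scores $s_t$ and the initial threshold belong to $[0,B]$.*

Outside the range $[0,B)$, the threshold alone determines the true gradient:

$$
r_t<0\ \Rightarrow\ g_t=\alpha-1\le0,\qquad\quad r_t\ge B\ \Rightarrow\ g_t=\alpha\ge0. \tag{2}
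$$

### B. Corrupted Feedback

In place of $e_t$, the learner is given an arbitrary bit $\bar e_t$. Write $z_t=\mathbb 1\{\bar e_t\ne e_t\}$ for the *feedback error indicator* and $\bar g_t=\alpha-\bar e_t$ for the *corrupted gradient*. Since $e_t=\bar e_t$ when $z_t=0$, and $e_t=1-\bar e_t$ otherwise, we have

$$
g_t-\bar g_t=\bar e_t-e_t=(2\bar e_t-1)z_t. \tag{3}
$$

## III. Robust Online Conformal Prediction via Active Compensation

We first describe AC-ROCP and then state its guarantee.

### A. Protocol

AC-ROCP [1] uses a set of training rounds $\mathcal P\subseteq\{1,\dots,T\}$ and a hidden threshold $h_t$, initialized at $h_1\in[0,B]$.

*1) Training Rounds:* The learner outputs the full label set on the first $\lceil(1-\alpha)|\mathcal P|\rceil$ rounds of $\mathcal P$, so that $e_t=0$. It outputs the empty set on the other $\lfloor\alpha|\mathcal P|\rfloor$ rounds of $\mathcal P$, so that $e_t=1$. On all these rounds, $h_{t+1}=h_t$.

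*2) Filtering and Compensation:* For $t\notin\mathcal P$, the learner plays $r_t=h_t$. From any real-valued prediction $q_t$ of $z_t$, it forms the *compensation* $w_t=(2\bar e_t-1)q_t$ and sets

$$
h_{t+1}=h_t-\eta u_t,\qquad
u_t=\begin{cases}\bar g_t+w_t,&0\le h_t<B,\\ \alpha,&h_t\ge B,\\ \alpha-1,&h_t<0.\end{cases} \tag{4}
$$

The *in-range* rounds are $\mathcal I=\{t\notin\mathcal P:0\le r_t<B\}$.

Three conventions above are taken from the proof in [1, Appendix B]: $h_1\in[0,B]$, the empty-set training rounds are misses, and $\mathcal I$ excludes training rounds. The main text of [1] encodes the empty set by the threshold $0$. This should be read as a negative threshold, in which case the last two conventions are automatic. Appendix D shows that the theorem is false without any one of the three.

### B. Miscoverage Analysis

The main result of [1] is the following.

**Theorem 1** ([1, Theorem 3]). *Let Assumption 1 hold, and let $|w_t|\le W$ for all $t$. For every sequence of scores and feedback errors, AC-ROCP satisfies*

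$$
\mathrm{MisCov}(T)\le\frac{B+\eta(W+2)}{\eta T}+\frac1T\left|\sum_{t\in\mathcal I}(2\bar e_t-1)(z_t-q_t)\right|, \tag{5a}
$$

*and hence*

$$
\mathrm{MisCov}(T)\le\frac{B+\eta(W+2)}{\eta T}+\frac1T\sum_{t\in\mathcal I}|z_t-q_t|. \tag{5b}
$$

*Proof:* See Appendix A. ∎

The proof differs from the route of [1], [2] in two respects.

- That route telescopes up to time $T+1$, where nothing is known about the threshold until a stability lemma has been proved. We stop at a round where the required inequality, $r_\tau\ge0$ or $r_\tau\le B$, holds by definition. The later terms are dropped because of their sign.
- The stability lemma uses the bound $W$ throughout the trajectory. We use it only for the single term $u_\tau$.

Regrouping that one term gives a guarantee in which $W$ does not appear.

**Corollary 1.** *Under Assumption 1, with no bound on the compensation, AC-ROCP satisfies*

$$
\mathrm{MisCov}(T)\le\frac{B+2\eta}{\eta T}+\frac1T\sum_{t\in\mathcal I}|z_t-q_t|. \tag{6}
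$$

*Proof:* See Appendix B. ∎

Corollary 1 strengthens (5b), and it applies even when the thresholds admit no bounded invariant interval. By contrast, the term $W/T$ is necessary in (5a), as shown in Appendix D.

## IV. Online Conformal Prediction without Compensation

This section applies the same argument to the other two schemes studied in [1]. Let $G_{0\to1}$ count the rounds with $(e_t,\bar e_t)=(0,1)$, and let $G_{1\to0}$ count those with $(e_t,\bar e_t)=(1,0)$. Write $\tilde G_{0\to1}$ and $\tilde G_{1\to0}$ for the same counts restricted to $\mathcal I$.

### A. Robust OCP via Filtering

F-ROCP is the case $\mathcal P=\emptyset$ and $q_t=0$ of the protocol in Sec. III-A.

**Corollary 2** ([1, Theorem 2]). *Under Assumption 1, F-ROCP satisfies*

$$
\mathrm{MisCov}(T)\le\frac{B+\eta}{\eta T}+\frac{|\tilde G_{0\to1}-\tilde G_{1\to0}|}{T}. \tag{7}
$$

*Proof:* Apply (A-1) and (A-2) of Appendix A with $n=T$ and $W=0$. By (3), $D=\tilde G_{0\to1}-\tilde G_{1\to0}$. ∎

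### B. Standard OCP

Standard OCP applies the update $r_{t+1}=r_t-\eta\bar g_t$ on every round.

**Theorem 2.** *Under Assumption 1, standard OCP satisfies both*

$$
\mathrm{MisCov}(T)\le\frac{B+\eta}{\eta T}+\frac{|G_{0\to1}-G_{1\to0}|}{T}+\frac{\max\{\alpha G_{1\to0},(1-\alpha)G_{0\to1}\}}{T} \tag{8a}
$$

*and*

$$
\mathrm{MisCov}(T)\le\frac{B+\eta}{\eta T}+\frac{\max\{G_{0\to1},G_{1\to0}\}}{T}. \tag{8b}
$$

*Proof:* See Appendix C. ∎

The two bounds account for corruption differently.

- Bound (8a) is [1, Theorem 1]. It may charge a flip twice, once as a feedback error and once as a cause of threshold drift.
- Bound (8b) charges each flip at most once, so its last term is at most $\frac1T\sum_tz_t$. For i.i.d. $z_t\sim\mathrm{Bern}(p)$, Hoeffding's inequality [8] bounds this average by $p+\sqrt{\log(1/\delta)/(2T)}$ with probability at least $1-\delta$. This is half of the corresponding term in [1, Corollary 1].

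## V. Conclusion

We have proved the miscoverage guarantee of AC-ROCP without a preliminary stability analysis. It suffices to stop the sum of coverage errors at the last round with $r_t\ge0$, or with $r_t\le B$, and to discard the remainder. The same choice recovers the guarantees for F-ROCP and standard OCP, and it gives the additional bounds (6) and (8b). Whether it also shortens the analysis of delayed feedback [6] is left for future work.

## References

[1] B. Wang, M. Zecchin, and O. Simeone, "Online conformal prediction with corrupted feedback," arXiv:2605.20515, 2026.

[2] I. Gibbs and E. J. Candès, "Adaptive conformal inference under distribution shift," in *Proc. Adv. Neural Inf. Process. Syst.*, vol. 34, 2021, pp. 1660–1672.

[3] S. Feldman, L. Ringel, S. Bates, and Y. Romano, "Achieving risk control in online learning settings," arXiv:2205.09095, 2022.

[4] A. N. Angelopoulos, M. I. Jordan, and R. J. Tibshirani, "Gradient equilibrium in online learning: Theory and applications," arXiv:2501.08330, 2025.

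[5] A. N. Angelopoulos, E. J. Candès, and R. J. Tibshirani, "Conformal PID control for time series prediction," arXiv:2307.16895, 2023.

[6] B. Wang and O. Simeone, "Capacity-constrained delayed feedback for online conformal risk control," arXiv:2611.17059, 2026.

[7] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, pp. 497–520, 1962.

[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

## Appendix A: Proof of Theorem 1

The training rounds leave $h_t$ unchanged and contribute $\alpha|\mathcal P|-\lfloor\alpha|\mathcal P|\rfloor\in[0,1)$ to the sum in (1). Delete them and renumber the other rounds $1,\dots,n$. If $n=0$, we are done.

By (2)–(4), the difference $g_t-u_t$ equals $(2\bar e_t-1)(z_t-q_t)$ on $\mathcal I$ and vanishes elsewhere. Let $D$ be its sum.

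Let $\tau\le n$ be the last round with $r_\tau\ge0$, which exists since $r_1\in[0,B]$. Every later round has $g_t\le0$ and lies outside $\mathcal I$. Dropping these rounds and telescoping (4) over $t<\tau$ gives

$$
\sum_{t=1}^ng_t\ \le\ \sum_{t=1}^{\tau}g_t\ =\ \frac{r_1-r_\tau}{\eta}+u_\tau+D\ \le\ \frac B\eta+(W+1)+D, \tag{A-1}
$$

since $|u_\tau|\le W+1$. If $\tau\le n$ is instead the last round with $r_\tau\le B$, every later round has $g_t\ge0$ and lies outside $\mathcal I$, so

$$
\sum_{t=1}^ng_t\ \ge\ \sum_{t=1}^{\tau}g_t\ =\ \frac{r_1-r_\tau}{\eta}+u_\tau+D\ \ge\ -\frac B\eta-(W+1)+D. \tag{A-2}
$$

Restoring the training rounds yields $T\,\mathrm{MisCov}(T)\le B/\eta+W+2+|D|$, which is (5a). Since $|2\bar e_t-1|=1$, the triangle inequality gives (5b). ∎

## Appendix B: Proof of Corollary 1

Only the last inequalities in (A-1) and (A-2) involve $W$. For either choice of $\tau$, we have $D=\sum_{t\le\tau}(g_t-u_t)$, and therefore

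$$
|u_\tau+D|=\Big|g_\tau+\sum_{t<\tau}(g_t-u_t)\Big|\le1+\sum_{t\in\mathcal I}|z_t-q_t|. \tag{B-1}
$$

Using (B-1) in those two inequalities and restoring the training rounds gives (6). ∎

## Appendix C: Proof of Theorem 2

Put $C=B/\eta+1$. By (3), we have $\sum_{t=1}^Tg_t=\sum_{t=1}^T\bar g_t+G_{0\to1}-G_{1\to0}$.

Let $\tau\le T$ be the last round with $r_\tau\ge0$. Then $\sum_{t\le\tau}\bar g_t=(r_1-r_\tau)/\eta+\bar g_\tau\le C$. Every later round has $e_t=1$, and hence $\bar g_t\le\alpha z_t$ and $g_t\le0$. These two inequalities give, respectively,

$$
\sum_{t=1}^T\bar g_t\le C+\alpha G_{1\to0},\qquad\quad \sum_{t=1}^Tg_t\le\sum_{t\le\tau}(\bar g_t+\bar e_t-e_t)\le C+G_{0\to1}. \tag{C-1}
$$

Now let $\tau\le T$ be the last round with $r_\tau\le B$, so that $\sum_{t\le\tau}\bar g_t\ge-C$. Every later round has $e_t=0$, and hence $\bar g_t\ge-(1-\alpha)z_t$ and $g_t\ge0$. In the same way,

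$$
\sum_{t=1}^T\bar g_t\ge-C-(1-\alpha)G_{0\to1},\qquad\quad \sum_{t=1}^Tg_t\ge-C-G_{1\to0}. \tag{C-2}
$$

The bounds on $\sum_t\bar g_t$ give (8a), and those on $\sum_tg_t$ give (8b). ∎

## Appendix D: Necessity of the Conventions and of the Term $W/T$

The examples below are not used in the proofs. All of them have $\alpha=1/2$ and $z_t=0$.

*1) Initialization:* Take $\mathcal P=\emptyset$, $q_t=0$, and $h_1=B+\eta T$. Every round is covered and out of range. Thus $\mathrm{MisCov}(T)=1/2$, while the right-hand side of (5a) is $O(1/T)$.

*2) Empty training sets:* Suppose that the threshold $0$ is played in place of the empty set. Take $\mathcal P=\{1,\dots,T\}$ and $s_t=q_t=0$. Every round is covered, and (5a) again fails for large $T$. In general, if $K$ training rounds with threshold $0$ have score exactly $0$, the training contribution in Appendix A increases by $K$. The same proof then gives (5a) and (5b) with an additional term $K/T$.

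*3) Definition of $\mathcal I$:* Suppose that training rounds with threshold $0$ are counted in $\mathcal I$. Take $T=3m$, let $\mathcal P$ be the last $2m$ rounds, and set $h_1=s_t=B/2$ and $q_t=1/2$. The first $m$ rounds are covered, have $u_t=0$, and each add $1/2$ to the sum in (5a). The $m$ rounds with threshold $0$ are the only misses, and each adds $-1/2$. The sum vanishes, so the bound is $O(1/T)$, whereas $\mathrm{MisCov}(T)=1/6$.

*4) Dependence on $W$:* Take $T\ge2$, $\mathcal P=\emptyset$, and $h_1=s_t=B/2$. Set $q_t=1/2$ for $t<T$ and $q_T=-(T-1)/2$, so that $W=(T-1)/2$. The played threshold stays at $B/2$, every round is covered, and the sum in (5a) equals $\sum_tq_t=0$. Since $\mathrm{MisCov}(T)=1/2>W/T$ for arbitrarily large $W$, the coefficient of $W$ in (5a) cannot be reduced.
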